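\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\ball}{\mathcal{W}}
\newcommand{\family}{\mathcal{S}}
\newcommand{\amps}{\mathcal{A}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\Was}{\operatorname{W_2}}
\newcommand{\BW}{\operatorname{BW}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\defeq}{\coloneqq}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Coordinatewise Proof of the Compound Rate-Distortion Formula
for a Wasserstein Ball around a Gaussian}
\author{Claude}
\date{Autonomous unpublished manuscript}
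\maketitle

\begin{abstract}
We study fixed-rate compression, under mean square error, of an i.i.d.\ source whose distribution lies in a Wasserstein-2 ball around a centered Gaussian. Malik, Kargin, Kostina and Hassibi identified the compound rate-distortion function as the largest Gaussian rate-distortion function in the ball. Their proof combines Sakrison's compound coding theorem, the Gelbrich bound and the extremality of Gaussian vectors. We give a short proof that uses none of the three. In the eigenbasis of the nominal covariance, the triangle inequality confines the root mean square amplitudes of the coordinates to a Euclidean ball, and covering one sphere per coordinate gives an asymptotically optimal code. The code meets the distortion target for each source in the ball at all large blocklengths, and does so uniformly under a common bound on a moment of order $2+\epsilon$. The worst-case covariance can be chosen to commute with the nominal one. We also evaluate the companion max-min expression for channel capacity directly.

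\emph{Keywords-} compound source, rate-distortion function, Wasserstein distance, universal compression, sphere covering, compound channel.
\end{abstract}

\section{Introduction}
\subsection{Literature context}

A compressor is usually designed for one model of the data and then run on data that follow another. If the link has a fixed rate, the codewords cannot be lengthened when the data become harder to describe. The rate must then be provisioned for a whole family of distributions. The resulting limits are the compound rate-distortion function (RDF) of Sakrison \cite{sakrison69} and, for channels, the compound capacity of Blackwell, Breiman and Thomasian \cite{bbt}.

One natural family is a ball in the Wasserstein-2 distance
\begin{equation}
\Was(P,P_\circ)\defeq\inf\big(\E\norm{X-X_\circ}^2\big)^{1/2},
\end{equation}
where the infimum runs over couplings of $X\sim P$ and $X_\circ\sim P_\circ$. Such balls are used in \cite{lei} to train robust neural compressors; for relative entropy balls, see \cite{serra}. Malik, Kargin, Kostina and Hassibi \cite{mkkh} showed that if the center $P_\circ$ is Gaussian, then the hardest source in the ball is Gaussian. Theirs is the only earlier proof we know of, and it has three steps. Sakrison's theorem \cite{sakrison69} turns the compound RDF into a supremum of individual RDFs. The Gelbrich bound \cite{gelbrich} turns the constraint on distributions into one on covariance matrices. Finally, an extremal inequality \cite{kolmogorov}, reproved in an appendix of \cite{mkkh}, compares each source with the Gaussian vector of the same covariance.

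Our ingredients are classical. Describing a block by its length and a point on a sphere is the method of \cite{sakrison68}; see \cite{lapidoth} for the behavior of Gaussian codebooks on other sources. Efficient sphere coverings go back to Rogers \cite{rogers} and Wyner \cite{wyner}. Merging finitely many codebooks is a standard device of universal coding \cite{ziv,ngd}. Coordinatewise lower bounds on $\Was$ appear in \cite{cuesta,fang}, and a reduction to the nominal eigenbasis occurs in Wasserstein-robust covariance estimation \cite{nguyen}.

\subsection{Contributions}

We prove the main theorem of \cite{mkkh} directly from the operational definition. The simplification comes from ignoring the correlations between coordinates. In the nominal eigenbasis, we keep only the $d$ root mean square amplitudes of a source. These lie in a Euclidean ball, every point of which is realized by a Gaussian with independent coordinates. A code that treats the coordinates separately therefore loses nothing in the worst case. Since a sphere covering serves every sequence, universality costs only a finite list of amplitude vectors.

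From information theory, the proof imports two textbook facts about a single known source: the converse coding theorem and reverse water-filling. It needs no compound coding theorem, minimax theorem or matrix inequality. The identity between the compound RDF and the largest individual RDF, which is the starting point in \cite{mkkh}, comes out as a conclusion.

The appendices are not used in this proof. Appendix~\ref{app:cap} treats the channel result of \cite{mkkh}, and Appendix~\ref{app:def} justifies our reading of the definition of the compound RDF.

\textit{Notation.} Logarithms are natural, and $x^+\defeq\max\{x,0\}$. We write $\norm{\cdot}$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $|\cdot|$ for absolute value or cardinality. The $i$-th coordinate of $X\in\R^d$ is $X_i$, and $X^n$ is the $d\times n$ matrix whose columns are independent copies of $X$. The letters $\xi,\eta$ denote independent standard Gaussian vectors in $\R^d$. For $s\in[0,\infty)^d$, we put $G_s\defeq\normal(0,\diag(s_1^2,\dots,s_d^2))$.

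\section{Main results}

Throughout, $P_\circ=\normal(0,\Sigma_\circ)$ with $\Sigma_\circ\succeq0$ possibly singular, $r\ge0$, and
\begin{equation}
\ball\defeq\{P:\Was(P,P_\circ)\le r\}.
\end{equation}
The Bures-Wasserstein distance \cite{bjl} is defined by
\begin{equation*}
\BW(\Sigma,\Sigma_\circ)^2\defeq\tr\Sigma+\tr\Sigma_\circ
-2\tr\big[(\Sigma_\circ^{1/2}\Sigma\Sigma_\circ^{1/2})^{1/2}\big].
\end{equation*}

\subsection{Source Compression}

A codebook is a finite set $\code\subset\R^{d\times n}$. Its rate is $\frac1n\log|\code|$, and its distortion on the source $P$ is
\begin{equation}
\Delta(\code,P)\defeq\frac1n\E_P\Big[\min_{c\in\code}\norm{X^n-c}^2\Big].
\end{equation}
For a family $\family$, let $R_{\family,n}(D)$ be the least rate of a codebook with $\Delta(\code,P)\le D$ for all $P\in\family$. The compound RDF is $R_\family(D)\defeq\limsup_{n}R_{\family,n}(D)$. The RDF $R_P(D)$ of a single source $X\sim P$ is the infimum of $I(X;\widehat X)$ subject to $\E\norm{X-\widehat X}^2\le D$.

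As in \cite{mkkh}, we take the sources in the ball with bounded moments of order $2+\epsilon$, for some $\epsilon>0$:
\begin{equation}
\family\defeq\{P\in\ball:\E_P\norm{X}^{2+\epsilon}\le M\}.
\label{eq:family}
\end{equation}
Here $M$ is any finite constant large enough that $\family$ contains the centered Gaussians in $\ball$, whose covariances form a bounded set. The constant is left implicit in \cite{mkkh}. Mere finiteness of the moments would not suffice; see Appendix~\ref{app:def}, which also discusses the single-letter min-max expression \cite[Eqn.~(2)]{mkkh}.

The following statement contains \cite[Thm.~2.1]{mkkh}.\footnote{We correct two misprints: Eqn.~(5) of \cite{mkkh} omits the matrix square root in the last term, and the objective in its Eqn.~(7) has $\Sigma_\circ$ in place of $\Sigma$.}

\begin{theorem}[Compound RDF]
\label{th:main}
For $D>0$ and $\family$ as in \eqref{eq:family},
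\begin{equation}
R_\family(D)=\sup_{P\in\ball}R_P(D)
=\sup_{\substack{\Sigma\succeq0\\ \BW(\Sigma,\Sigma_\circ)\le r}}R_{\normal(0,\Sigma)}(D).
\label{eq:main}
\end{equation}
Both suprema are attained by a centered Gaussian whose covariance commutes with $\Sigma_\circ$. Moreover, at every rate above \eqref{eq:main} there is one sequence of codebooks $\code_n$ such that each $P\in\ball$ has $\Delta(\code_n,P)\le D$ for all $n\ge n_0(P)$.
\end{theorem}
\begin{IEEEproof}
We show that all three quantities equal
\begin{equation}
R^*\defeq\sup_{s\in\amps}R_{G_s}(D),
\label{eq:rstar}
\end{equation}
where
\begin{equation}
\amps\defeq\{s\in[0,\infty)^d:\norm{s-\sigma}\le r\}
\end{equation}
and $\sigma$ is the vector of eigenvalues of $\Sigma_\circ^{1/2}$. A single code construction gives the upper bounds, and the Gaussians in the ball give the lower bounds. See Section~\ref{sec:proof}.
\end{IEEEproof}

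For $d=1$, the set $\amps$ is an interval with right endpoint $\sigma+r$. Hence \eqref{eq:rstar} equals $\frac12\big(\log\frac{(\sigma+r)^2}{D}\big)^+$, the scalar formula of \cite{mkkh}.

\subsection{Channel Coding}

Fix $H\in\R^{d\times d}$ and $B\ge0$. For noise $Z\sim P$ independent of the input $X$, let $C_P(B)$ be the supremum of $I(X;HX+Z)$ subject to $\E\norm{X}^2\le B$. The second result of \cite{mkkh} evaluates
\begin{equation}
C_\ball(B)\defeq\sup_{P_X:\,\E\norm{X}^2\le B}\ \inf_{P_Z\in\ball}I(X;HX+Z).
\label{eq:capdef}
\end{equation}
For the operational meaning of \eqref{eq:capdef}, that paper refers to \cite{csiszar}; we do not revisit this point.

\begin{theorem}[{Compound capacity, \cite[Thm.~2.3]{mkkh}}]
\label{th:cap}
The quantity \eqref{eq:capdef} satisfies
\begin{equation}
C_\ball(B)=\min_{\substack{N\succeq0\\ \BW(N,\Sigma_\circ)\le r}}C_{\normal(0,N)}(B).
\label{eq:cap}
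\end{equation}
\end{theorem}
\begin{IEEEproof}
A finite-dimensional saddle point replaces the duality theorem for arbitrarily varying channels used in \cite{mkkh}. See Appendix~\ref{app:cap}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}
\label{sec:proof}
\subsection{Useful Results}

An orthogonal change of basis preserves every quantity in the theorem, so we assume $P_\circ=G_\sigma$. The two textbook facts are as follows. By the converse coding theorem \cite[Sec.~10.4]{ct},
\begin{equation}
\Delta(\code,P)\le D\quad\Longrightarrow\quad\tfrac1n\log|\code|\ge R_P(D).
\label{eq:converse}
\end{equation}
By reverse water-filling \cite[Thm.~10.3.3]{ct}, with the distortion of coordinate $i$ written as $b_i^2s_i^2$,
\begin{equation}
R_{G_s}(D)=\min_{\substack{b\in(0,1]^d\\ \sum_i b_i^2s_i^2\le D}}\ \sum_{i=1}^d\log\frac1{b_i}.
\label{eq:water}
\end{equation}

The first lemma is all that the upper bound uses about the Wasserstein distance.

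\begin{lemma}[Amplitudes lie in a ball]
\label{lem:amp}
Let $X\sim P\in\ball$ and $s_i\defeq(\E X_i^2)^{1/2}$. Then $s\in\amps$.
\end{lemma}
\begin{IEEEproof}
For any coupling with $X_\circ\sim G_\sigma$, the triangle inequality in $L^2$ gives $(s_i-\sigma_i)^2\le\E(X_i-X_{\circ,i})^2$. Sum over $i$ and take the infimum over couplings.
\end{IEEEproof}

The second is a crude form of the covering bounds in \cite{rogers,wyner}. We include the usual random argument.

\begin{lemma}[Sphere covering]
\label{lem:cover}
For $n\ge2$ and $0<b<1$, there is a set $\mathcal U_n(b)\subset\R^n$ of at most $3n^3b^{-n}$ points such that every unit vector is within $b+1/n$ of one of them.
\end{lemma}
\begin{IEEEproof}
Let $a=\sqrt{1-b^2}$, let $V$ be uniform on the unit sphere, and fix a unit vector $u$. On the cap $\langle u,V\rangle\ge a$ we have $\norm{u-aV}^2\le1-a^2=b^2$. The cap projects onto an $(n-1)$-dimensional ball of radius $b$, so its area is at least $b^{n-1}\omega_{n-1}$, where $\omega_k$ is the volume of the unit ball of $\R^k$. The sphere has area $n\omega_n\le2n\omega_{n-1}$. Hence the cap has probability at least $b^n/(2n)$.

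Draw $\lceil2n^3b^{-n}\rceil$ independent copies of $aV$. The probability that none is within $b$ of $u$ is at most $e^{-n^2}$. A maximal $1/n$-separated subset of the sphere has at most $(2n+1)^n<e^{n^2}$ points, by comparing volumes. So some draw comes within $b$ of all these points, and thus within $b+1/n$ of every unit vector.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:main}: upper bound}
\label{sec:upper}

Fix $0<\lambda<1$ and a finite set $F\subset\amps$ that comes within $\frac{1-\lambda}{2}\sqrt D$ of every point of $\amps$. For $t\in F$, let $b(t)$ attain the minimum in \eqref{eq:water} for $G_t$. Let $\code_n$ be the union over $t\in F$ of the product codebooks
\begin{equation}
\prod_{i=1}^d\sqrt n\,t_i\;\mathcal U_n\big(\lambda b_i(t)\big),
\end{equation}
where the $i$-th factor supplies the $i$-th row. Then
\begin{equation}
|\code_n|\le|F|\,(3n^3)^d\,\lambda^{-nd}\,e^{nR^*}.
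\label{eq:size}
\end{equation}

Let $P\in\ball$ have amplitudes $s$. By Lemma~\ref{lem:amp}, some $t\in F$ has $\norm{s-t}\le\frac{1-\lambda}{2}\sqrt D$. Write the $i$-th row of $X^n$ as $\sqrt n\,g_iu_i$, with $g_i\ge0$ and $\norm{u_i}=1$. The point $v_i\in\mathcal U_n(\lambda b_i(t))$ nearest to $u_i$ satisfies
\begin{equation*}
\norm{g_iu_i-t_iv_i}\le|g_i-s_i|+|s_i-t_i|+\lambda b_i(t)t_i+t_i/n.
\end{equation*}
Take the $L^2$ norm jointly over $i$ and the source. Since $\sum_ib_i(t)^2t_i^2\le D$, the triangle inequality gives
\begin{equation}
\begin{split}
\sqrt{\Delta(\code_n,P)}\le{}&\frac{1+\lambda}{2}\sqrt D+\frac{\norm{\sigma}+r}{n}\\
&+\big(\E\norm{g-s}^2\big)^{1/2}.
\end{split}
\label{eq:dist}
\end{equation}

The last term vanishes by the law of large numbers. Indeed, $g_i^2$ is the average of $n$ independent copies of $X_i^2$. Truncating each copy at $n^{1/4}$, and bounding the deviation of the truncated average by its standard deviation, we get
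\begin{align*}
\E(g_i-s_i)^2&\le\E|g_i^2-s_i^2|\\
&\le n^{-1/4}+2\E(X_i^2-n^{1/4})^+.
\end{align*}
The last expectation tends to $0$ for each $P\in\ball$, and it is at most $Mn^{-\epsilon/8}$ for $P\in\family$.

Thus \eqref{eq:dist} gives $\Delta(\code_n,P)\le D$ for all large $n$, for each $P\in\ball$ and uniformly over $\family$. By \eqref{eq:size}, the rate is at most $R^*+d\log(1/\lambda)+o(1)$. Letting $\lambda\uparrow1$, and using \eqref{eq:converse} for the second inequality, we obtain
\begin{equation}
R_\family(D)\le R^*,\qquad\sup_{P\in\ball}R_P(D)\le R^*.
\label{eq:upper}
\end{equation}
With $\lambda$ close to $1$, the $\code_n$ are also the codebooks promised in the theorem at any given rate above $R^*$.

\subsection{Proof of Theorem~\ref{th:main}: lower bound}

Denote the last supremum in \eqref{eq:main} by $R_{\mathrm G}$. The covariance of $G_s$ is at $\BW$-distance $\norm{s-\sigma}$ from $\Sigma_\circ$, so $R^*\le R_{\mathrm G}$.

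Now let $\BW(\Sigma,\Sigma_\circ)\le r$. We use the standard coupling \cite{bjl}. By the polar decomposition, some orthogonal $U$ has $\Sigma_\circ^{1/2}\Sigma^{1/2}U=(\Sigma_\circ^{1/2}\Sigma\Sigma_\circ^{1/2})^{1/2}$. Expanding the square gives
\begin{equation}
\E\norm{\Sigma^{1/2}U\xi-\Sigma_\circ^{1/2}\xi}^2=\BW(\Sigma,\Sigma_\circ)^2.
\label{eq:coupling}
\end{equation}
Hence $\normal(0,\Sigma)\in\family\subset\ball$. It follows that $R_{\mathrm G}\le\sup_{P\in\ball}R_P(D)$ and, by \eqref{eq:converse}, that $R_{\mathrm G}\le R_\family(D)$. Together with \eqref{eq:upper}, this proves \eqref{eq:main}.

Finally, if $b$ is feasible in \eqref{eq:water} at $s$, then for $0<\lambda<1$ the vector $\lambda b$ is feasible on a neighborhood of $s$. So $s\mapsto R_{G_s}(D)$ is upper semicontinuous and has a maximizer $s^*$ on the compact set $\amps$. The Gaussian $G_{s^*}$ attains both suprema in \eqref{eq:main}, and its covariance is diagonal, like $\Sigma_\circ$.\hfill\IEEEQED

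\begin{remark}
Once Sakrison's theorem is granted, as in \cite{mkkh}, only the second equality in \eqref{eq:main} is left to prove. For that equality, Lemma~\ref{lem:cover} and Section~\ref{sec:upper} can be replaced by the following. Given $P\in\ball$ with amplitudes $s$, let $b$ attain \eqref{eq:water} and put
\begin{equation}
\widehat X_i=(1-b_i^2)X_i+s_ib_i(1-b_i^2)^{1/2}\,\xi_i,
\label{eq:test}
\end{equation}
with $\xi$ independent of $X$. Then $\E(X_i-\widehat X_i)^2=b_i^2s_i^2$, and the scalar Gaussian capacity formula gives $I(X;\widehat X)\le\sum_iI(X_i;\widehat X_i)\le\sum_i\log(1/b_i)$. By Lemma~\ref{lem:amp}, $R_P(D)\le R^*$.
\end{remark}

\section{Conclusion}

For a Wasserstein-2 ball around a Gaussian, compound source coding reduces to the triangle inequality and the covering of a sphere. The worst case is found by a search over $d$ amplitudes, and the coordinates can be encoded separately in the nominal eigenbasis. The reduction relies on the rotation invariance of the distortion. It would be interesting to find an equally direct argument for a weighted square error whose weight matrix does not commute with $\Sigma_\circ$.

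\appendices

\section{Proof of Theorem~\ref{th:cap}}
\label{app:cap}

Let $\mathcal K\defeq\{N\succeq0:\BW(N,\Sigma_\circ)\le r\}$. By \eqref{eq:coupling}, $\normal(0,N)\in\ball$ for every $N\in\mathcal K$. This gives the inequality $\le$ in \eqref{eq:cap}.

For the reverse inequality, let $Z$ have second-moment matrix $N=\E ZZ^T$, and couple it arbitrarily with $\Sigma_\circ^{1/2}\xi\sim P_\circ$. The Cauchy-Schwarz inequality, applied to each coordinate in an eigenbasis of $\Sigma_\circ^{1/2}N\Sigma_\circ^{1/2}$, gives
\begin{equation*}
\E\langle\Sigma_\circ^{1/2}Z,\xi\rangle\le\tr\big[(\Sigma_\circ^{1/2}N\Sigma_\circ^{1/2})^{1/2}\big].
\end{equation*}
Thus $\BW(N,\Sigma_\circ)\le\Was(P_Z,P_\circ)$, a form of the Gelbrich bound. So $\mathcal K$ is exactly the set of second-moment matrices of members of $\ball$. It is closed and bounded, and it is convex because couplings can be mixed.

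Fix $\tau>0$. For $Q\succeq0$ with $\tr Q\le B$, and for $N\in\mathcal K$, put
\begin{equation*}
f(Q,N)\defeq\frac12\log\frac{\det(N+\tau I_d+HQH^T)}{\det(N+\tau I_d)}.
\end{equation*}
We derive two known properties of $f$ \cite{dc} from one variational bound \cite{ba}. Let $X=Q^{1/2}\xi$ and $Y=HX+Z+\sqrt\tau\,\eta$, where now $\xi,\eta,Z$ are independent and $\E ZZ^T=N$. For any matrix $A$ and any $V\succ0$, bounding $h(\xi|Y)$ by the cross-entropy with $\normal(AY,V)$ gives
\begin{equation*}
2I(\xi;Y)\ge d-\log\det V-\E\norm{V^{-1/2}(\xi-AY)}^2.
\end{equation*}
The right side depends on $P_Z$ only through $N$, and is affine in $N$. When $Z\sim\normal(0,N)$, the left side is $2f(Q,N)$, and equality holds if $\normal(AY,V)$ is the conditional law of $\xi$ given $Y$. So the supremum of the right side over $(A,V)$ is $2f(Q,N)$. Consequently $f$ is convex in $N$ and, by data processing,
\begin{equation*}
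I(X;HX+Z)\ge I(\xi;Y)\ge f(Q,N).
\end{equation*}

The function $f$ is also continuous, and concave in $Q$. A continuous concave-convex function on a product of compact convex sets has a saddle point \cite{sion}; call it $(Q_\tau,N_\tau)$. Then
\begin{align*}
C_\ball(B)&\ge\min_Nf(Q_\tau,N)=\max_Qf(Q,N_\tau)\\
&=C_{\normal(0,N_\tau+\tau I_d)}(B),
\end{align*}
where the last step is the Gaussian capacity formula \cite[Thm.~9.1, Rem.~9.1]{ek}. Mutual information is weakly lower semicontinuous, so $N\mapsto C_{\normal(0,N)}(B)$ is lower semicontinuous. Let $\tau\downarrow0$ along a sequence on which $N_\tau\to N^*\in\mathcal K$. We obtain $C_\ball(B)\ge C_{\normal(0,N^*)}(B)$, which proves \eqref{eq:cap} with the minimum attained at $N^*$.\hfill\IEEEQED

\section{On the definition of the compound RDF}
\label{app:def}

Theorem~\ref{th:main} covers the operational compound RDF and the max-min quantity evaluated in \cite[Sec.~III]{mkkh}. The definitions in \cite{mkkh} admit two further readings. We show that the formula is false under each of them.

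\subsubsection{Finite moments without a common bound}
Let $X=X_\circ+rp^{-1/2}Ju$, where $u$ is a unit vector and $J$ is a Bernoulli($p$) variable independent of $X_\circ\sim P_\circ$. This source lies in $\ball$, and all its moments are finite. If every column of every codeword of $\code$ has norm at most $L$, then
\begin{equation*}
\Delta(\code,P_X)\ge\E\Big[\big((r-\sqrt p\,(\norm{X_\circ}+L))^+\big)^2\Big],
\end{equation*}
which tends to $r^2$ as $p\downarrow0$. For $D<r^2$, therefore, no finite codebook serves all these sources at once. This is why \eqref{eq:family} includes $M$, and why $n_0$ depends on $P$ in Theorem~\ref{th:main}.

\subsubsection{One single-letter test channel for all sources}
Let
\begin{equation*}
\overline R_n\defeq\frac1n\inf_{P_{\widehat X^n|X^n}}\ \sup_{P\in\family}I(X^n;\widehat X^n),
\end{equation*}
where the test channel must have average distortion at most $D$ under every $P\in\family$. The usual converse argument gives $\overline R_n\ge\sup_{P\in\family}R_P(D)$, and using a code as the test channel gives $\overline R_n\le R_{\family,n}(D)$. Hence $\overline R_n\to R^*$ by Theorem~\ref{th:main}. Eqn.~(2) of \cite{mkkh} could be read as $\overline R_1$, but this can exceed $R^*$.

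Take $d=2$, $\sigma_1>\sigma_2>0$, $r>0$ and $\theta\defeq D/2<\sigma_2^2$. Since \eqref{eq:water} is nondecreasing in each $s_i$, some maximizer $t$ of \eqref{eq:rstar} has $t_i\ge\sigma_i$. Near $t$ the objective is $\log(s_1s_2/\theta)$. So $t$ lies on the circle $\norm{s-\sigma}=r$, and $t-\sigma$ is parallel to $(t_1^{-1},t_2^{-1})$. In particular, $t_1\ne t_2$.

Suppose $\overline R_1=R^*$, and apply a minimizing sequence of test channels to $G_t$. The joint laws are tight, so a subsequence converges weakly and defines a test channel $K$. By lower semicontinuity, $K$ has mutual information at most $R^*$ under $G_t$. It also has distortion at most $D$ under every nondegenerate $G_s$ with $s\in\amps$, because this distortion is the integral of the nonnegative continuous function $\frac{dG_s}{dG_t}(x)\norm{x-\hat x}^2$ against the joint law.

Under $G_t$, the channel $K$ therefore attains equality throughout
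\begin{equation*}
I(X;\widehat X)\ge h(X)-h(X-\widehat X)\ge\log(t_1t_2/\theta).
\end{equation*}
This forces $X-\widehat X\sim\normal(0,\theta I_2)$ to be independent of $\widehat X$, which determines the joint law. So $K$ agrees almost everywhere with the channel \eqref{eq:test} for amplitudes $t$ and $b_i^2=\theta/t_i^2$. Its distortion under $G_s$ is
\begin{equation*}
D+\theta^2\sum_{i=1}^2\frac{s_i^2-t_i^2}{t_i^4}.
\end{equation*}
The gradient at $s=t$ is parallel to $(t_1^{-3},t_2^{-3})$, which is not normal to the circle since $t_1\ne t_2$. The distortion thus exceeds $D$ at some nearby point of $\amps$, a contradiction.

\end{document}
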